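\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\zs}{z_\star}
\newcommand{\xs}{x_\star}
\newcommand{\ps}{p_\star}

\title{The Exact Rate of Acceleration with Operator Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose Acceleration with Split Curvature (ASC) for the inclusion $0\in\nabla\phi(z)+S(z)+A(z)$. Here $\phi$ is $\mu$-strongly convex and $L_\phi$-smooth, $S$ is a possibly nonlinear $L_S$-Lipschitz operator, $A$ is accessed through its resolvent, and $S+A$ needs to be monotone only relative to the solution. Each iteration evaluates $\nabla\phi$ and $S$ once, in a single round. After $N$ iterations, the distance to the solution is at most $4\rho^N$ times its initial value, where $\rho\in(0,1)$ solves
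\[
(L_\phi-\mu)\frac{(1-\rho)^2}{\rho(2-\rho)}+L_S\Big(\frac1\rho-\rho\Big)=\mu .
\]
No method with $N$ rounds of evaluations, deterministic or randomized, can guarantee a factor below $\rho^N$. This determines the minimax error within a factor of $4$ for every $N$ and all parameter values. Our class contains that of the NOD method of Lee, Ryu, and Yun. On their class, our exponent is more than $4.5$ times the one they prove, and is within a factor of $1.54$ of the best possible for deterministic methods.
\end{abstract}

\section{Introduction}

This paper concerns the inclusion problem
\begin{equation}\label{eq:problem}
\underset{z\in\R^d}{\mathrm{find}}\quad 0\in\nabla\phi(z)+S(z)+A(z),
\end{equation}
where $\phi$ is $\mu$-strongly convex and $L_\phi$-smooth, $S$ is $L_S$-Lipschitz, and $A$ has a computable resolvent. For $S=A=0$, this is strongly convex minimization. The minimax problem
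\[
\min_{x\in X}\max_{y\in Y}\ \phi_1(x)+\mathcal C(x,y)-\phi_2(y)
\]
corresponds to $\phi(x,y)=\phi_1(x)+\phi_2(y)$ and $S=(\nabla_x\mathcal C,-\nabla_y\mathcal C)$, with $A$ the normal cone of $X\times Y$.

Lee, Ryu, and Yun \cite{LRY} studied \eqref{eq:problem} with $A=0$ and $S$ monotone. Their main result \cite[Theorem 4.1]{LRY} concerns Nesterov acceleration with Operator Decomposition (NOD). At the largest permitted step size, a Lyapunov function that controls the squared distance to the solution contracts in each iteration by
\begin{equation}\label{eq:nod}
1-\sqrt C\,m,\qquad\text{where}\quad m=\min\Big\{\sqrt{\mu/L_\phi},\ \mu/L_S\Big\},\quad \sqrt C\approx0.1616 .
\end{equation}
The resulting order $m^{-1}\log(1/\epsilon)$ is optimal \cite{ZHZ}. Related accelerated bounds appear in \cite{CLO,JST}, and the calls to the two oracles are counted separately in \cite{LO}. Podlipnova et al.\ \cite{Pod} recently found the optimal orders for minimax problems with nonlinear coupling. All of these results leave a constant factor in the exponent undetermined, so the ratio between the upper and lower bounds on the error grows exponentially with the number of iterations.

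More is known when one component is absent. For minimization, the optimal factor for the distance is $1-\sqrt{\mu/L_\phi}$ \cite{DT}. It is attained by the triple momentum method \cite{VFL} and by ITEM \cite{TD}, also in the presence of a proximal term \cite{UBDT}. For an $L$-Lipschitz, $\mu$-strongly monotone operator, operator extrapolation \cite{KLL}, a relative of the forward-reflected-backward method \cite{MT}, has factor $(1+\mu/L)^{-1/2}$. The step-size threshold of the latter method is sharp \cite{Shehu}, but this does not constrain other methods. Linear instances give the lower bound $1-(\frac{4}{3\sqrt3}+o(1))\frac\mu L$ on the factor \cite{SA}.

Here we introduce \textbf{A}cceleration with \textbf{S}plit \textbf{C}urvature (ASC) and prove a matching lower bound. On a class of problems larger than that of \cite{LRY}, we show that
\[
\rho^N\ \le\ \inf_{N\text{-round methods}}\ \sup_{\text{problems}}\ \frac{\mathbb E\norm{z_{\rm out}-\zs}}{\norm{z_0-\zs}}\ \le\ 4\rho^N ,
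\]
where $\rho$ is the root of the equation in the abstract. Each term of that equation is the amount of strong convexity that one oracle needs in order to sustain the factor $\rho$. The optimal factor is the one at which the two amounts add up to $\mu$.

The gradient half of ASC adapts ITEM \cite{TD,UBDT}, and the operator half adapts \cite{MT,KLL}. The new elements are a coupling of the two halves that loses nothing in the exponent, and hard instances showing that the two requirements do add.

\section{Preliminaries}

We collect the facts used later and specify the problem class. Norms are Euclidean. Throughout, $0<\mu<L_\phi$ and $L_S\ge0$.\footnote{If $L_\phi=\mu$, any larger number may be used as the smoothness constant.}

\subsection{Functions}

Put $\ell=L_\phi-\mu$ and $f=\phi-\frac\mu2\norm\cdot^2$. Then $\phi$ is $\mu$-strongly convex and $L_\phi$-smooth exactly when $f$ is convex and $\ell$-smooth. In that case \cite[Theorem 2.1.5]{Nes},
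\begin{equation}\label{eq:interp}
f(y')\ge f(y)+\inner{\nabla f(y),y'-y}+\tfrac1{2\ell}\norm{\nabla f(y')-\nabla f(y)}^2,\qquad\forall\,y,y'.
\end{equation}
Given a point $\zs$, define
\[
\hat f(y)=f(y)-f(\zs)-\inner{\nabla f(\zs),y-\zs},\quad
D(y)=\hat f(y)-\tfrac1{2\ell}\norm{\nabla\hat f(y)}^2,\quad
v(y)=y-\tfrac1\ell\nabla f(y).
\]
Applying \eqref{eq:interp} to $\hat f$ and expanding the square gives the first inequality below. The other two follow by putting $y=\zs$ and $y'=\zs$, respectively:
\begin{equation}\label{eq:D}
D(y)-D(y')\le\inner{\nabla\hat f(y),v(y)-v(y')},\qquad
0\le D(y)\le\inner{\nabla\hat f(y),v(y)-v(\zs)}.
\end{equation}

The \emph{envelope} of a finite convex function $h$ is $y\mapsto\min_v\{h(v)+\frac\ell2\norm{v-y}^2\}$. It is convex and $\ell$-smooth. Its gradient is $\ell(y-v)$, where the minimizer $v$, called the \emph{proximal point}, is characterized by $\ell(y-v)\in\partial h(v)$. We use the following \emph{truncation principle}. If $h'\le h$ are convex and agree at the proximal point of $y$ for $h'$, then that point is also the minimizer for $h$. The two envelopes therefore have the same value and gradient at $y$.

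\subsection{Operators}

An operator $A\colon\R^d\rightrightarrows\R^d$ is monotone if $\inner{a-a',z-z'}\ge0$ whenever $a\in A(z)$ and $a'\in A(z')$. Its resolvent is $J_{\eta A}=(I+\eta A)^{-1}$. For maximal monotone $A$ and $\eta>0$, the resolvent is a nonexpansive map defined on all of $\R^d$. If $A=N_Z$ is the normal cone of a nonempty closed convex set $Z$, the resolvent is the projection $P_Z$.

\subsection{Operator decompositions}

\begin{definition}
Problem \eqref{eq:problem} is \emph{admissible} if the following hold.
\begin{enumerate}
\item $\phi$ is $\mu$-strongly convex and $L_\phi$-smooth, and $S\colon\R^d\to\R^d$ is $L_S$-Lipschitz.
\item $J_{\eta A}$ is single-valued and defined everywhere whenever $\eta>0$ and $\eta L_S<1$.
\item There is a solution $\zs$ such that
\begin{equation}\label{eq:minty}
\inner{S(z)+a+\nabla\phi(\zs),\,z-\zs}\ge0,\qquad\forall\,z\in\R^d,\ a\in A(z).
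\end{equation}
\end{enumerate}
\end{definition}

Since $-\nabla\phi(\zs)\in(S+A)(\zs)$, condition \eqref{eq:minty} is monotonicity of $S+A$ with one of the two points fixed. Together with strong convexity, it makes the solution unique.

\begin{example}[The class of \cite{LRY}]\label{ex:nod}
The problem is admissible if $A=0$ and $S$ is monotone.
\end{example}

\begin{example}[Monotone remainder]\label{ex:sum}
More generally, it suffices that $S+A$ be maximal monotone. A solution exists by strong monotonicity, and \eqref{eq:minty} is immediate. For $\eta L_S<1$, the point $J_{\eta A}(x)$ is the unique fixed point of the contraction $z\mapsto J_{\eta(S+A)}(x+\eta S(z))$. This covers constrained minimax problems with smooth convex-concave coupling.
\end{example}

\begin{example}[Minty variational inequalities]\label{ex:vi}
Let $A=N_Z$, and suppose that some $\zs\in Z$ satisfies $\inner{S(z)+\nabla\phi(\zs),z-\zs}\ge0$ for all $z\in Z$. Letting $z\to\zs$ along segments shows that $\zs$ is a solution. Condition \eqref{eq:minty} holds because $\inner{a,z-\zs}\ge0$ for $a\in N_Z(z)$. For $\phi=\frac\mu2\norm\cdot^2$, this is the generalized strong monotonicity of \cite{KLL}.
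\end{example}

The function
\[
\Pi(\sigma)=\ell\,\frac{(1-\sigma)^2}{\sigma(2-\sigma)}+L_S\Big(\frac1\sigma-\sigma\Big)
\]
decreases strictly from $\infty$ to $0$ on $(0,1)$. Let $\rho=\rho(\mu,L_\phi,L_S)$ be the root of $\Pi(\rho)=\mu$, and set
\begin{equation}\label{eq:split}
r=1-\rho,\qquad\alpha=\frac{\ell r^2}{1-r^2},\qquad\beta=L_S\Big(\frac1\rho-\rho\Big),\qquad\text{so that}\quad\alpha+\beta=\mu .
\end{equation}
We also write
\begin{equation}\label{eq:pstar}
\ps=\zs+\tfrac1\alpha\nabla f(\zs),\qquad\text{so that}\quad\nabla\phi(\zs)=\alpha\ps+\beta\zs .
\end{equation}

\section{ODE formulation}

The structure of the method is easiest to see in continuous time with $A=0$. We give the curvature $\alpha$ to the gradient and the curvature $\beta$ to the operator, and join the two parts by a multiplier $p$:
\begin{equation}\label{eq:ode}
\dot y=2r(z-y),\qquad
\frac\alpha r\dot z+\alpha z+\nabla f(y)=\alpha p,\qquad
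\frac\beta r\dot z+\beta z+S(z)=-\alpha p .
\end{equation}
Adding the last two equations eliminates $p$ and leaves an ODE for $(y,z)$.

\begin{theorem}
For an admissible problem with $A=0$, let $\Phi=\hat f(y)+\alpha\norm{z-\zs}^2$ and $E=\beta\norm{z-\zs}^2$. Along any solution of \eqref{eq:ode}, the sum $\Psi=\Phi+E$ satisfies $\dot\Psi\le-2r\Psi$.
\end{theorem}

\begin{proof}
Let $X=2r\alpha\inner{p-\ps,z-\zs}$. By \eqref{eq:pstar}, convexity of $\hat f$, and \eqref{eq:minty},
\begin{align*}
\dot\Phi&=-2r\inner{\nabla\hat f(y),y-\zs}-2r\alpha\norm{z-\zs}^2+X\le-2r\Phi+X,\\
\dot E&=-2rE-2r\inner{S(z)+\nabla\phi(\zs),z-\zs}-X\le-2rE-X .
\end{align*}
The term $X$ cancels in the sum.
\end{proof}

This proof uses only $\alpha+\beta=\mu$. The particular values in \eqref{eq:split} are what allow each of the two inequalities to survive discretization with one evaluation per step.

\section{Algorithm}

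The coefficients of ASC are generated from $c_0=1$ and $s_0=0$ by
\begin{gather*}
s_{k+1}=\frac{rc_k+\sqrt{s_k^2+r^2}}{1-r^2},\qquad c_{k+1}=c_k+rs_{k+1},\qquad t_k=\frac{s_k^2}{s_{k+1}},\\
\lambda_k=\frac{rt_k}{2c_k},\qquad\nu_{k+1}=\frac{r(2s_{k+1}-t_k)}{2c_{k+1}},\qquad
\omega_{k+1}=2c_{k+1}^2(\lambda_{k+1}+\nu_{k+1}),
\end{gather*}
for $k\ge0$. With $\omega_0=0$ and $\Omega_{-1}=1+r$, we further let
\[
\Omega_k=\Omega_{k-1}+\omega_k,\qquad
\frac1{\eta_k}=\frac\alpha{\nu_{k+1}}+\frac{2\beta\Omega_k}{\omega_{k+1}}+\beta .
\]
Starting from $z_{-1}=v_{-1}=u_0=z_0$, and writing $w_k=S(z_k)-S(z_{k-1})$, ASC is
\begin{equation}\label{eq:asc}
\begin{aligned}
y_k&=\frac{s_k^2}{s_{k+1}^2}\,v_{k-1}+\frac{2rc_k}{(1-r^2)s_{k+1}}\,u_k,\\
v_k&=y_k-\frac1\ell\nabla f(y_k),\\
b_{k+1}&=\frac1{c_{k+1}}\Big(c_ku_k-\frac{rs_{k+1}}\alpha\nabla f(y_k)\Big),\\
z_{k+1}&=J_{\eta_kA}\Big(\eta_k\Big[\frac\alpha{\nu_{k+1}}b_{k+1}+\frac{2\beta\Omega_k}{\omega_{k+1}}z_k-S(z_k)-\frac{\omega_k}{\omega_{k+1}}w_k\Big]\Big),\\
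u_{k+1}&=z_{k+1}+\frac{\lambda_{k+1}}{\nu_{k+1}}(z_{k+1}-b_{k+1}).
\end{aligned}
\end{equation}
An iteration requires $\nabla\phi(y_k)$, $S(z_k)$, and one resolvent. As in NOD, both evaluation points are known before either evaluation is made. When $S=A=0$ and $L_S=0$, we have $z_k=b_k=u_k$ for $k\ge1$, and \eqref{eq:asc} is ITEM \cite{TD}.

We need the following facts about the coefficients, which are proved in Appendix~\ref{app:coef}.

\begin{lemma}\label{lem:coef}
For all $k\ge0$:
\begin{enumerate}
\item[(i)] $(1-r^2)s_{k+1}^2-s_k^2=2rc_ks_{k+1}$ and $0<\lambda_{k+1}\le\nu_{k+1}$;
\item[(ii)] $c_k\ge\frac12\rho^{-k}$ and $\Omega_k\ge(1+r)c_k^2$;
\item[(iii)] $L_S\,\omega_k\le\beta\sqrt{\Omega_{k-1}\Omega_k}$ and $\eta_kL_S<\frac12$.
\end{enumerate}
\end{lemma}

In particular, the resolvents in \eqref{eq:asc} are well defined. Our main convergence theorem uses a Lyapunov function with growing weights.

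\begin{theorem}\label{thm:main}
Apply ASC to an admissible problem, and define $\Psi_k=\Phi_k+E_k$ by
\begin{align*}
\Phi_k&=\alpha c_k^2\norm{u_k-\zs-\lambda_k\ps}^2+(1-r^2)s_k^2D(y_{k-1}),\\
E_k&=\beta\Omega_k\norm{z_k-\zs}^2-\omega_k\inner{w_k,z_k-\zs}+\tfrac\beta2\Omega_{k-1}\norm{z_k-z_{k-1}}^2,
\end{align*}
where the term with $D$ is absent for $k=0$. Then $\Psi_{k+1}\le\Psi_k$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Let $p_k=(z_k-b_k)/\nu_k$ for $k\ge1$, and write
\begin{gather*}
\hat z_k=z_k-\zs,\qquad\hat p_k=p_k-\ps,\qquad\hat g_k=\nabla\hat f(y_k),\qquad\hat v_k=v_k-v(\zs),\\
\hat u_k=u_k-\zs-\lambda_k\ps,\qquad\hat b_k=b_k-\zs+\nu_k\ps,\qquad\Delta_k=z_k-z_{k-1}.
\end{gather*}
We show that $\Phi_{k+1}\le\Phi_k+X_k$ and $E_{k+1}\le E_k-X_k$, where
\[
X_k=\alpha\omega_{k+1}\inner{\hat p_{k+1},\hat z_{k+1}} .
\]

We begin with the gradient half. By \eqref{eq:split}, $(1-r^2)/\ell=r^2/\alpha$, and hence $(1-r^2)v(\zs)=\zs-r^2\ps$. Lemma~\ref{lem:coef}(i) and the definitions of $\lambda_k$ and $\nu_{k+1}$ then give
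\begin{align*}
(1-r^2)\big(s_{k+1}^2\zs-s_k^2v(\zs)\big)&=2rc_ks_{k+1}(\zs+\lambda_k\ps),\\
c_{k+1}(\zs-\nu_{k+1}\ps)&=c_k(\zs+\lambda_k\ps)-\tfrac{rs_{k+1}}\alpha\nabla f(\zs).
\end{align*}
Subtracting these from the relations that define $y_k$ and $b_{k+1}$, we obtain
\begin{equation}\label{eq:hat}
\begin{aligned}
(1-r^2)\big(s_{k+1}^2(y_k-\zs)-s_k^2\hat v_{k-1}\big)&=2rc_ks_{k+1}\hat u_k,\\
c_{k+1}\hat b_{k+1}&=c_k\hat u_k-\tfrac{rs_{k+1}}\alpha\hat g_k .
\end{aligned}
\end{equation}
In \eqref{eq:D}, take $y=y_k$ and $y'=y_{k-1}$. Weight the first inequality by $s_k^2$ and the last by $s_{k+1}^2-s_k^2>0$. Using $\hat v_k=y_k-\zs-\hat g_k/\ell$ and \eqref{eq:hat}, we get
\begin{align*}
(1-r^2)\big(s_{k+1}^2D(y_k)-s_k^2D(y_{k-1})\big)
&\le(1-r^2)\inner{\hat g_k,\,s_{k+1}^2\hat v_k-s_k^2\hat v_{k-1}}\\
&=2rc_ks_{k+1}\inner{\hat g_k,\hat u_k}-\tfrac{r^2s_{k+1}^2}\alpha\norm{\hat g_k}^2\\
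&=\alpha c_k^2\norm{\hat u_k}^2-\alpha c_{k+1}^2\norm{\hat b_{k+1}}^2 .
\end{align*}
Equivalently,
\begin{equation}\label{eq:grad}
\alpha c_{k+1}^2\norm{\hat b_{k+1}}^2+(1-r^2)s_{k+1}^2D(y_k)\le\Phi_k .
\end{equation}
Now $\hat b_{k+1}=\hat z_{k+1}-\nu_{k+1}\hat p_{k+1}$ and $\hat u_{k+1}=\hat z_{k+1}+\lambda_{k+1}\hat p_{k+1}$. Therefore
\[
\alpha c_{k+1}^2\big(\norm{\hat u_{k+1}}^2-\norm{\hat b_{k+1}}^2\big)
=X_k-\alpha c_{k+1}^2(\nu_{k+1}^2-\lambda_{k+1}^2)\norm{\hat p_{k+1}}^2\le X_k .
\]
Adding this to \eqref{eq:grad} proves $\Phi_{k+1}\le\Phi_k+X_k$.

We turn to the operator half. The resolvent step provides $a\in A(z_{k+1})$ with
\[
\omega_{k+1}\big(\alpha p_{k+1}+\beta z_{k+1}+S(z_k)+a\big)+\omega_kw_k+2\beta\Omega_k\Delta_{k+1}=0 .
\]
By \eqref{eq:pstar}, this can be written as
\[
\omega_{k+1}\big(S(z_{k+1})+a+\nabla\phi(\zs)\big)
=\omega_{k+1}\big(w_{k+1}-\alpha\hat p_{k+1}-\beta\hat z_{k+1}\big)-\omega_kw_k-2\beta\Omega_k\Delta_{k+1}.
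\]
Take the inner product with $\hat z_{k+1}=\hat z_k+\Delta_{k+1}$. The left side is nonnegative by \eqref{eq:minty}, so
\begin{equation}\label{eq:op}
\begin{aligned}
0\le{}&\omega_{k+1}\inner{w_{k+1},\hat z_{k+1}}-X_k-\beta\omega_{k+1}\norm{\hat z_{k+1}}^2-\omega_k\inner{w_k,\hat z_k}-\omega_k\inner{w_k,\Delta_{k+1}}\\
&+\beta\Omega_k\big(\norm{\hat z_k}^2-\norm{\hat z_{k+1}}^2-\norm{\Delta_{k+1}}^2\big).
\end{aligned}
\end{equation}
Since $\norm{w_k}\le L_S\norm{\Delta_k}$, Lemma~\ref{lem:coef}(iii) and Young's inequality give, for every vector $x$,
\begin{equation}\label{eq:young}
\omega_k\lvert\inner{w_k,x}\rvert\le\tfrac\beta2\Omega_{k-1}\norm{\Delta_k}^2+\tfrac\beta2\Omega_k\norm x^2 .
\end{equation}
Using \eqref{eq:young} with $x=\Delta_{k+1}$ in \eqref{eq:op}, and $\Omega_{k+1}=\Omega_k+\omega_{k+1}$, we arrive at
\begin{equation}\label{eq:E}
E_{k+1}\le E_k-X_k .
\end{equation}
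The two halves add up to the claim.
\end{proof}

The next lemma converts the Lyapunov bound into a bound on the distance, with no loss that depends on the condition numbers.

\begin{lemma}\label{lem:dist}
In the setting of Theorem~\ref{thm:main}, for all $k\ge0$,
\[
\Psi_k\ge\tfrac14\big(\alpha+(1+r)\beta\big)\,c_{k+1}^2\norm{z_{k+1}-\zs}^2 .
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:young} with $x=\hat z_k$ and Lemma~\ref{lem:coef}(ii) show that, for all $k\ge0$,
\begin{equation}\label{eq:Elow}
E_k\ge\tfrac\beta2\Omega_k\norm{\hat z_k}^2\ge\tfrac12(1+r)\beta c_k^2\norm{\hat z_k}^2\ge0 .
\end{equation}
Let $\theta=\nu_{k+1}/(\lambda_{k+1}+\nu_{k+1})\in[\frac12,1]$. In \eqref{eq:grad}, use $D(y_k)\ge0$ and
$\norm{\hat b_{k+1}}^2\ge\norm{\hat z_{k+1}}^2-2\nu_{k+1}\inner{\hat p_{k+1},\hat z_{k+1}}$. This gives
$\alpha c_{k+1}^2\norm{\hat z_{k+1}}^2\le\Phi_k+\theta X_k$. Adding $\theta$ times \eqref{eq:E}, we find
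\[
\alpha c_{k+1}^2\norm{\hat z_{k+1}}^2+\theta E_{k+1}\le\Phi_k+\theta E_k\le\Psi_k .
\]
It remains to apply \eqref{eq:Elow} to $E_{k+1}$.
\end{proof}

We have $\Psi_0=(\alpha+(1+r)\beta)\norm{z_0-\zs}^2$. Theorem~\ref{thm:main}, Lemma~\ref{lem:dist}, and Lemma~\ref{lem:coef}(ii) therefore give the rate.

\begin{corollary}\label{cor:rate}
On every admissible problem and for every $N\ge0$, ASC satisfies
\[
\norm{z_N-\zs}\le\frac2{c_N}\norm{z_0-\zs}\le4\rho^N\norm{z_0-\zs}.
\]
\end{corollary}

\subsection{Comparison with NOD}

To compare Corollary~\ref{cor:rate} with \eqref{eq:nod}, we express $\rho$ in the quantities used in \cite{LRY}.

\begin{corollary}\label{cor:compare}
For all parameter values, $\rho^2\le e^{-0.8m}$. Moreover, as $m\to0$,
\[
\frac1{\log(1/\rho)}=(1+o(1))\Bigg(\frac{L_S}\mu+\sqrt{\frac{L_\phi}\mu+\frac{L_S^2}{\mu^2}}\Bigg).
\]
\end{corollary}

\begin{proof}
Let $\sigma=e^{-0.4m}$. Then $(1-\sigma)^2\le0.16\mu/L_\phi$ and $\sigma(2-\sigma)=1-(1-\sigma)^2\ge\ell/L_\phi$, so the first term of $\Pi(\sigma)$ is at most $0.16\mu$. As $m\le1$, the second term is $2L_S\sinh(0.4m)\le2L_Sm\sinh(0.4)\le0.83\mu$. Thus $\Pi(\sigma)<\mu$ and $\rho<\sigma$.

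Next, $\alpha\le\mu$ and $\beta\le\mu$ imply $r\le m$. With $x=\log(1/\rho)$, equation \eqref{eq:split} therefore reads $\ell x^2+2L_Sx=(1+O(m))\mu$. Solve for $1/x$, and note that replacing $\ell/\mu$ by $L_\phi/\mu=\ell/\mu+1$ changes the result by a factor $1+o(1)$.
\end{proof}

The exponent in \eqref{eq:nod} is $-\log(1-\sqrt C\,m)\le0.177m$. On the class of Example~\ref{ex:nod}, the guaranteed exponent of ASC is thus always more than $4.5$ times that of NOD, at the same number of evaluations. As $m\to0$, the ratio tends to $2/\sqrt C\approx12.4$ if $L_S/\sqrt{\mu L_\phi}\to0$, and to $1/\sqrt C\approx6.2$ if $L_S/\sqrt{\mu L_\phi}\to\infty$.

\subsection{Oracle model and matching lower bounds}\label{sec:lower}

An \emph{$N$-round method} knows $\mu$, $L_\phi$, and $L_S$, and starts from $z_0=0$. In each round it names finitely many points, and then receives the values of $\phi$, $\nabla\phi$, and $S$ at all of them. Before, between, and after the rounds, it may call resolvents of $A$ adaptively. Finally, it returns a point $z_{\rm out}$.

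The total number of queried points is at most some $M$ that does not depend on the dimension. Queries and output may be arbitrary measurable functions of earlier answers and, for a randomized method, of a random seed. Both NOD and ASC use one round per iteration. A method that evaluates $S$ at a point depending on the gradient it has just received uses two.

\begin{theorem}\label{thm:lower}
Fix $N\ge1$ and an $N$-round method. In each case below, the problem has $\norm{z_0-\zs}=1$.
\begin{enumerate}
\item[(a)] The method may be randomized. For every $\epsilon\in(0,1)$, there is a problem as in Example~\ref{ex:vi} on which $\norm{z_{\rm out}-\zs}\ge(1-\epsilon)\rho^N$ with probability at least $1-\epsilon$.
\item[(b)] If the method is deterministic, there is a problem as in Example~\ref{ex:sum} on which $\norm{z_{\rm out}-\zs}\ge\rho^N$.
\item[(c)] If the method is deterministic, there is a problem as in Example~\ref{ex:nod} on which
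\[
\norm{z_{\rm out}-\zs}\ge\rho\big(\mu,L_\phi,\tfrac{3\sqrt3}8L_S\big)^N\ge\rho(\mu,L_\phi,L_S)^{1.54N}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Combining part (a) with Corollary~\ref{cor:rate} determines the complexity.

\begin{corollary}
For $\epsilon\in(0,1)$, let $K\ge1$ be the least number of rounds in which some method guarantees $\mathbb E\norm{z_{\rm out}-\zs}^2\le\epsilon\norm{z_0-\zs}^2$ on all admissible problems. Then
\[
\frac{\log(1/\epsilon)}{2\log(1/\rho)}\le K\le\bigg\lceil\frac{\log(16/\epsilon)}{2\log(1/\rho)}\bigg\rceil .
\]
\end{corollary}

One might hope to replace \eqref{eq:minty} by strong monotonicity of the whole operator, which would allow any decomposition. This is impossible, even up to constants.

\begin{proposition}\label{prop:need}
Let $16\mu\le L_S\le\ell$ and $N\ge1$. For every deterministic $N$-round method, there are a $\mu$-strongly convex, $L_\phi$-smooth $\phi$ and an $L_S$-Lipschitz $S$ such that $\nabla\phi+S$ is $\mu$-strongly monotone and, with $A=0$,
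\[
\norm{z_0-\zs}=1,\qquad\norm{z_{\rm out}-\zs}\ge\exp\big(-16\mu N/\sqrt{\ell L_S}\big).
\]
\end{proposition}

This is also proved in Appendix~\ref{app:lower}. For $L_S=\sqrt{\mu\ell}$, the number of rounds needed to halve the distance rises from order $(\ell/\mu)^{1/2}$ to at least order $(\ell/\mu)^{3/4}$. An analogous mixed term appears in \cite{Pod} for nonlinear minimax coupling.

\section{Conclusion}

Splitting the strong convexity between the two oracles gives a single-loop method that improves the main theorem of \cite{LRY}. It permits constraints, requires monotonicity only relative to the solution, and has a larger exponent for all parameter values. Its error bound is within a factor of $4$ of the minimax error at every horizon, both for Minty variational inequalities and, among deterministic methods, for problems with a monotone remainder.

Two questions are not settled here. On the subclass with $A=0$ and $S$ monotone, our bounds on the exponent agree asymptotically when $L_S=o(\sqrt{\mu L_\phi})$ and $L_\phi/\mu\to\infty$, but in general they differ by a factor of up to $1.54$. Also, our lower bounds count rounds, so they do not give the exact trade-off between the two oracles when these are called sequentially and charged separately.

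\appendix

\section{Proof of Lemma~\ref{lem:coef}}\label{app:coef}

Suppose that $c_k^2-s_k^2=1$, as is the case for $k=0$. Then $s_{k+1}$ is the positive root of $(1-r^2)s^2-2rc_ks-s_k^2=0$, which is the identity in (i). It gives
\[
c_{k+1}^2-s_{k+1}^2=c_k^2+2rc_ks_{k+1}-(1-r^2)s_{k+1}^2=c_k^2-s_k^2=1 .
\]
Both identities therefore hold for all $k$, and $c_k$ and $s_k$ increase strictly. Since $t_k\le s_k$, we have $t_{k+1}+t_k\le2s_{k+1}$, that is, $\lambda_{k+1}\le\nu_{k+1}$. This proves (i).

Concavity of $c\mapsto\sqrt{c^2-1}$ gives $s_{k+1}-s_k\ge\frac{c_{k+1}}{s_{k+1}}(c_{k+1}-c_k)=rc_{k+1}$. With $c_{k+1}-c_k=rs_{k+1}$ and $s_{k+1}\le c_{k+1}$, it follows that
\begin{equation}\label{eq:growth}
c_k+s_k\le\rho(c_{k+1}+s_{k+1}),\qquad s_k\le\rho s_{k+1},\qquad c_k\ge\rho c_{k+1}.
\end{equation}
The first of these yields $2c_k\ge c_k+s_k\ge\rho^{-k}$.

For $k\ge1$, we have $c_k^2-c_{k-1}^2=s_k^2-s_{k-1}^2=2rc_ks_k-r^2s_k^2$ and $c_{k-1}t_{k-1}=c_kt_{k-1}-rs_{k-1}^2$. Hence
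\[
(1+r^2)(c_k^2-c_{k-1}^2)+r(c_kt_k-c_{k-1}t_{k-1})=rc_k(2s_k+t_k-t_{k-1})=\omega_k .
\]
Summing, and using $r^2+r\rho=r$, we get $\Omega_k=(1+r^2)c_k^2+rc_kt_k+r\rho$ for $k\ge0$. By \eqref{eq:growth}, $\rho(c_k^2-1)\le c_kt_k\le\rho c_k^2$. Therefore
\begin{equation}\label{eq:Omega}
(1+r)c_k^2\le\Omega_k\le(1+r)c_k^2+r\rho ,
\end{equation}
which completes (ii).

The first claim of (iii) is trivial for $k=0$. For $k\ge1$,
\[
c_{k-1}^2-\rho^2c_k^2=r(c_k-s_k)(c_{k-1}+\rho c_k)\ge r\rho(c_k-s_k)(c_k+s_k)=r\rho .
\]
By \eqref{eq:Omega}, $\Omega_{k-1}\ge(1+r)\rho^2c_k^2+r\rho\ge\rho^2\Omega_k$. Thus $x=\sqrt{\Omega_k/\Omega_{k-1}}$ is at most $1/\rho$, and
$\omega_k/\sqrt{\Omega_{k-1}\Omega_k}=x-1/x\le1/\rho-\rho$. Multiplying by $L_S$ proves the first claim. Finally,
\[
\frac1{\eta_k}>\beta\,\frac{\Omega_k+\Omega_{k+1}}{\omega_{k+1}}\ge\frac{2\beta\sqrt{\Omega_k\Omega_{k+1}}}{\omega_{k+1}}\ge2L_S,
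\]
which is the second.\hfill$\square$

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:need}}\label{app:lower}

Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$, and let $V_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}$, with $V_0=\{0\}$. We call a map $G$ a \emph{chain} if $G(V_k)\subseteq V_{k+1}$ for $0\le k<N$. For $\sigma\in(0,1)$, put
\[
\xi_j=\sqrt{1-\sigma^2}\,\sigma^j\quad(j<N),\qquad\xi_N=\sigma^N,\qquad\xs=\sum_{j=0}^N\xi_je_j .
\]
Then $\sum_{j\ge k}\xi_j^2=\sigma^{2k}$ for $k\le N$, and in particular $\norm\xs=1$. The plan is to build a gradient and a remainder on the same chain of subspaces, with values $-\alpha\xs$ and $-\beta\xs$ at $\xs$. Since $\alpha+\beta=\mu$, the point $\xs$ is then the solution.

\subsection{The convex component}

We smooth a maximum of affine functions, in the spirit of \cite{GN,DT}. Let $\delta\ge0$ satisfy
\begin{equation}\label{eq:delta}
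\sigma^2+\delta r\rho\le\rho^2 .
\end{equation}
Define $h_N(x)=-\alpha\inner{\xs,x}$ and, for $0\le k<N$,
\[
h_k(x)=-\alpha\sum_{j<k}\xi_jx_j-\frac\alpha r\xi_kx_k+\frac{(1+\delta)\alpha}{1+r}\sigma^{2k},\qquad\gamma_k=\frac{\alpha\xi_k}{r\ell}=\frac{r\xi_k}{1-r^2}.
\]
At $\bar v=\xs+\frac\alpha\ell\xs=\xs/(1-r^2)$, for $k<N$,
\begin{equation}\label{eq:active}
h_k(\bar v)-h_N(\bar v)=\frac{\alpha\sigma^{2k}}{r(1-r^2)}\big(\sigma^2+\delta r\rho-\rho^2\big)\le0 .
\end{equation}
For $j>k$, the constant term of $h_k$ exceeds that of $h_j$ by at least $(1+\delta)\alpha\xi_k^2/(1+r)$. Comparing the linear terms as well, we get for every $x$
\begin{equation}\label{eq:hidden}
h_j(x)-h_k(x)\le\frac{\alpha\rho\xi_k}r(x_k-\gamma_k)-\frac{\delta\alpha\xi_k^2}{1+r}+\frac\alpha r\sum_{i>k}\lvert x_i\rvert .
\end{equation}

\begin{lemma}\label{lem:convex}
The envelope $f$ of $\max_jh_j$ satisfies $\nabla f(\xs)=-\alpha\xs$, and $\nabla f$ is a chain.
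\end{lemma}

\begin{proof}
By \eqref{eq:active}, $-\alpha\xs=\ell(\xs-\bar v)$ is a subgradient of $\max_jh_j$ at $\bar v$. This proves the first claim.

Let $y\in V_k$ with $k<N$, and let $v$ be its proximal point for $\max_{j\le k}h_j$. Then $\ell(y-v)$ is a convex combination of $\nabla h_0,\dots,\nabla h_k$, so $v\in V_{k+1}$ and $v_k\le\gamma_k$. By \eqref{eq:hidden}, $h_j(v)\le h_k(v)$ for $j>k$. The truncation principle gives $\nabla f(y)=\ell(y-v)\in V_{k+1}$.
\end{proof}

\subsection{Deterministic methods}

We use a resisting oracle \cite{NY}. For a $d\times(N+1)$ matrix $Q$ with orthonormal columns $q_0,\dots,q_N$, the \emph{lift} of $(f,S,A)$ is the problem on $\R^d$ with data
\[
f(Q^\top z)+\tfrac\mu2\norm z^2,\qquad QS(Q^\top z),\qquad QA(Q^\top z).
\]
Lifting preserves the smoothness, Lipschitz, and monotonicity properties used below, and it maps a solution $\xs$ to the solution $\zs=Q\xs$.

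\begin{lemma}\label{lem:resist}
Suppose that $\xs$ solves a problem in which $\nabla f$ and $S$ are chains, and that $A$ is linear, leaves $V_0,\dots,V_N$ invariant, and has no negative eigenvalue. Then every deterministic $N$-round method has $\norm{z_{\rm out}-\zs}\ge\sigma^N$ on some lift.
\end{lemma}

\begin{proof}
Take $d=M+N+2$. For $k<N$, choose $q_k$ once the points of round $k+1$ have been named, orthogonal to the earlier columns and to all points queried so far. Choose $q_N$ last in the same way, orthogonal also to $z_{\rm out}$.

A point $z$ queried before $q_k$ is chosen has $Q^\top z\in V_k$, and $Q^\top z$ is determined by $q_0,\dots,q_{k-1}$. By the chain property, the answers in round $k+1$ involve only $q_0,\dots,q_k$. The lifted resolvent is $z-QQ^\top z+QJ_{\eta A}(Q^\top z)$, and $J_{\eta A}$ leaves $V_k$ invariant, so a resolvent call involves only columns already chosen. All answers are thus consistent with the final $Q$, and $\norm{z_{\rm out}-\zs}\ge\inner{q_N,\zs}=\sigma^N$.
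\end{proof}

Our affine operators come from Toeplitz matrices. Identify $\R^{N+1}$ with the subspace of $\ell^2(\mathbb N_0)$ spanned by the first $N$ basis vectors and the sequence $(\sqrt{1-\sigma^2}\,\sigma^j)_{j\ge0}$, so that $\xs$ becomes this sequence. Let $P$ be the orthogonal projection onto that subspace.

Let $F(\zeta)=\sum_{n\ge-1}F_n\zeta^n$ have real coefficients, with $\zeta F(\zeta)$ bounded and analytic in the unit disc. Put $F_n=0$ for $n<-1$, let $\Lambda=(F_{j-i})_{i,j\ge0}$, and define
\[
G_F(x)=P\Lambda x+F_{-1}\xi_0\sigma^{-1}e_0 .
\]
The map $G_F$ depends linearly on $F$, is a chain, and satisfies
\begin{equation}\label{eq:eig}
G_F(\xs)=F(\sigma)\xs ,
\end{equation}
since the constant term supplies the summand missing from the first row of $\Lambda\xs$. By Parseval's identity, $G_F$ is $L$-Lipschitz if $\lvert F\rvert\le L$ almost everywhere on the unit circle, and it is monotone if $\operatorname{Re}F\ge0$ there.

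\paragraph{Proof of Theorem~\ref{thm:lower}(b).}
Take $\sigma=\rho$, $\delta=0$, the function $f$ of Lemma~\ref{lem:convex}, $S=G_{-L_S/\zeta}$, and $A=G_{L_S\zeta}$. The linear map $A$ leaves $V_0,\dots,V_N$ invariant and is nilpotent on $V_N$. Its remaining eigenvalue is $L_S\rho\ge0$, by \eqref{eq:eig}. The symbol $L_S(\zeta-1/\zeta)$ of $S+A$ is imaginary on the circle, so $S+A$ is affine and monotone, hence maximal monotone. Finally, $(S+A)(\xs)=-\beta\xs$ and $\nabla\phi(\xs)=\beta\xs$. Lemma~\ref{lem:resist} applies.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:lower}(c).}
As in \cite{SA}, the symbol traces the boundary of a half-disc. Let
\[
F(\zeta)=-\tan\psi(\zeta),\qquad\psi(\zeta)=\tfrac32\arctan\Big(\sqrt3\,\frac{1-\zeta}{1+\zeta}\Big).
\]
The function $\psi$ maps the unit disc conformally onto the strip $0<\operatorname{Re}\psi<\frac{3\pi}4$, and $\psi(0)=\frac\pi2$. Hence $F$ has a single simple pole, at $0$, and $\zeta F$ is bounded and real on $(-1,1)$. On the two edges of the strip, $F$ equals $-it$ and $\frac{1-it}{1+it}$, respectively, with $t=\tanh\operatorname{Im}\psi\in(-1,1)$. So $G_F$ is monotone and $1$-Lipschitz.

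For $\sigma\in(0,1)$, let $x=\tan(\psi(\sigma)/3)\in(0,1/\sqrt3)$. The triple- and double-angle formulas give
\[
-F(\sigma)=\frac{x(3-x^2)}{1-3x^2},\qquad
\frac{3\sqrt3}8\Big(\frac1\sigma-\sigma\Big)=\frac{9x(1-x^2)}{(3-x^2)(1-3x^2)} .
\]
The first quantity is at least the second, because $(3-x^2)^2\ge9(1-x^2)$.

Put $c=\frac{3\sqrt3}8$, and let $\rho',\alpha',\beta'$ be the quantities in \eqref{eq:split} for the parameters $(\mu,L_\phi,cL_S)$. Take $\sigma=\rho'$, $\delta=0$, and $f$ from Lemma~\ref{lem:convex} for these parameters. Let $A=0$ and $S=\frac{\beta'}{-F(\rho')}G_F$. The prefactor lies in $[0,L_S]$, and $S(\xs)=-\beta'\xs$. Lemma~\ref{lem:resist} gives the bound $(\rho')^N$.

Finally, $c\sinh(y/c)\ge\sinh y$ for $y\ge0$. The function $\Pi$ for the parameters $(\mu,L_\phi,cL_S)$ is therefore at least $\mu$ at $\rho^{1/c}$. Thus $\rho'\ge\rho^{1/c}\ge\rho^{1.54}$.\hfill$\square$

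\paragraph{Proof of Proposition~\ref{prop:need}.}
Let $n=\lceil\sqrt{\ell/L_S}\,\rceil$ and $\gamma=\ell/(2n^2)\in[L_S/8,L_S/2]$. Put
\[
F(\zeta)=\tfrac\ell4(2-\zeta-1/\zeta),\qquad\widetilde F(\zeta)=\gamma(\zeta^n-1).
\]
By continuity, some $\sigma\in(0,1)$ satisfies $F(\sigma)+\widetilde F(\sigma)=-\mu$. The linear part of $G_F$ is symmetric with spectrum in $[0,\ell]$, so $G_F=\nabla f$ for a convex, $\ell$-smooth quadratic $f$. The operator $S=G_{\widetilde F}$ is $L_S$-Lipschitz. Since $1-\cos n\theta\le n^2(1-\cos\theta)$, we have $\operatorname{Re}(F+\widetilde F)\ge0$ on the circle. Hence $\nabla\phi+S$ is $\mu$-strongly monotone, and by \eqref{eq:eig} it vanishes at $\xs$.

As $F(\sigma)\le0$, we have $\sigma^n\ge1-\mu/\gamma\ge1-8\mu/L_S\ge e^{-16\mu/L_S}$. Therefore $\sigma\ge e^{-16\mu/\sqrt{\ell L_S}}$, and Lemma~\ref{lem:resist} finishes the proof.\hfill$\square$

\subsection{Randomized methods}

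We now prove Theorem~\ref{thm:lower}(a). Following the technique of \cite{WS}, we draw $Q$ uniformly at random and make the oracles insensitive to small components along the unrevealed columns.

Choose $\sigma<\rho$ with $\sigma^N>(1-\epsilon)\rho^N$. Put $\pi_j=(1-\sigma^2)\sigma^{2j-1}$ for $0\le j\le N$, and $\pi_{N+1}=0$. Then
\[
\pi_j-\pi_{j+1}=(1/\sigma-\sigma)\,\xi_j^2\quad(0\le j\le N),\qquad\pi_j\le\xi_{j-1}\xi_j\quad(1\le j\le N).
\]
Since $\sigma<\rho$, we can fix $\delta\in(0,1)$ that satisfies \eqref{eq:delta} and
\begin{equation}\label{eq:margin}
(1-\delta)\pi_j-(1+\delta)\pi_{j+1}\ge(1/\rho-\rho)\,\xi_j^2,\qquad0\le j\le N .
\end{equation}

\paragraph{The instance.}
Let $\zs=Q\xs$, and let $f$ be the envelope of
\[
H(z)=\max\big\{h_0(Q^\top z),\dots,h_N(Q^\top z),\ \Gamma(\norm z-\Gamma)\big\}.
\]
We take $\Gamma$, independent of $d$ and $Q$, so large that every piece is $\Gamma$-Lipschitz, the last piece is below $h_N(\bar v)$ at $Q\bar v$, and the last piece is the largest wherever $\norm z\ge2\Gamma$. By \eqref{eq:active}, $\nabla f(\zs)=-\alpha\zs$. Thus $\phi=f+\frac\mu2\norm\cdot^2$ has $\nabla\phi(\zs)=\beta\zs$.

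Let $B$ be the closed ball of radius $2$ about the origin. With $\tau_j(z)=\inner{q_j,P_Bz}/\xi_j$ and $\tau_{-1}=1$, define
\[
Z=\{z\in B:\ -\delta\le\tau_j(z)\le1\text{ for }0\le j\le N\},\qquad
S(z)=-L_S\sum_{j=0}^N\frac{\pi_j}{\xi_j}\big(\tau_{j-1}(z)-\delta\big)_+\,q_j .
\]
The set $Z$ is closed and convex and contains $0$ and $\zs$. The operator $S$ is $L_S$-Lipschitz because $\pi_j\le\xi_{j-1}\xi_j$.

For $z\in Z$, write $\bar\tau_j=1-\tau_j(z)\in[0,1+\delta]$, so that $\bar\tau_{-1}=0$. Then
\[
(\tau_{j-1}-\delta)_+\,\bar\tau_j\ge(1-\delta-\bar\tau_{j-1})\bar\tau_j\ge(1-\delta)\bar\tau_j-(1+\delta)\bar\tau_{j-1}.
\]
Summation by parts and \eqref{eq:margin} give
\[
\inner{S(z),z-\zs}=L_S\sum_{j=0}^N\pi_j(\tau_{j-1}-\delta)_+\,\bar\tau_j\ge\beta\sum_{j=0}^N\xi_j^2\bar\tau_j=-\inner{\nabla\phi(\zs),z-\zs}.
\]
For every $Q$, the problem is therefore as in Example~\ref{ex:vi}, with solution $\zs$.

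\paragraph{A truncated run.}
Obtain $H_k$ from $H$ by deleting the pieces $h_j$ with $j>k$. Obtain $S_k$ from $S$ by deleting the summands with $j>k$, and $Z_k$ from $Z$ by deleting the constraints with $j\ge k$. We run the method with modified answers. Round $k+1$ is answered using the envelope of $H_k$ and the operator $S_k$. A projection requested after exactly $k$ rounds is taken onto $Z_k$.

In this run, the points of round $k+1$ and the projections computed after $k$ rounds depend only on the seed and $q_0,\dots,q_{k-1}$. The proximal points of round $k+1$ depend only on the seed and $q_0,\dots,q_k$. The output depends only on the seed and $q_0,\dots,q_{N-1}$.

Suppose that a vector $x$ depends only on the seed and $q_0,\dots,q_{i-1}$, and let $j\ge i$. Conditionally, $q_j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. For $\kappa>0$, Markov's inequality gives
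\[
\Pr\big(\lvert\inner{q_j,x}\rvert>\kappa\norm x\big)\le\frac1{\kappa^2(d-N)} .
\]
The run produces at most $(2M+1)(N+1)$ such pairs $(x,j)$. For any fixed $\kappa$ and all large $d$, the event $\mathcal E$ that $\lvert\inner{q_j,x}\rvert\le\kappa\norm x$ for all of them has probability at least $1-\epsilon$.

\paragraph{The truncated answers are correct on $\mathcal E$.}
We take $\kappa$ small, independently of $d$, and in particular $2\kappa\le\delta\min_j\xi_j$.

A projection onto $Z_k$ has $\lvert\tau_j\rvert\le\delta$ for $j\ge k$. It thus lies in $Z\subseteq Z_k$ and equals the projection onto $Z$. Likewise, a point $y$ of round $k+1$ has $\lvert\tau_j(y)\rvert\le\delta$ for $j\ge k$, so $S(y)=S_k(y)$.

Let $v$ be the proximal point of such a $y$ for $H_k$. By the truncation principle, it suffices to show that $H(v)=H_k(v)$. This is clear if $\norm v\ge2\Gamma$. Otherwise $\norm y\le2\Gamma+\Gamma/\ell$, because $H_k$ is $\Gamma$-Lipschitz. The vector $\ell(y-v)$ is a convex combination of $Q\nabla h_0,\dots,Q\nabla h_k$ and a subgradient of $\Gamma\norm\cdot$ at $v$. If $\inner{q_k,v}>0$, that subgradient has a positive component along $q_k$. In all cases, therefore,
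\[
\inner{q_k,v}\le\gamma_k+\kappa\norm y,\qquad\lvert\inner{q_i,v}\rvert\le2\kappa\Gamma\quad(i>k).
\]
For $j>k$, inequality \eqref{eq:hidden} now gives
\[
h_j(Q^\top v)-h_k(Q^\top v)\le-\frac{\delta\alpha\xi_k^2}{1+r}+O(\kappa),
\]
with an implied constant independent of $d$ and $Q$. For small $\kappa$ this is negative, so $H(v)=H_k(v)$.

\paragraph{The error.}
On $\mathcal E$, induction on the calls shows that the true run coincides with the truncated one. If $\norm{z_{\rm out}}\ge2$, then $\norm{z_{\rm out}-\zs}\ge1$. Otherwise, for small $\kappa$,
\[
\norm{z_{\rm out}-\zs}\ge\inner{q_N,\zs-z_{\rm out}}\ge\sigma^N-2\kappa\ge(1-\epsilon)\rho^N .
\]
The bound thus holds with probability at least $1-\epsilon$ over $Q$ and the seed. By averaging, some fixed $Q$ achieves this probability over the seed alone.\hfill$\square$

\end{document}
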